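# The Price of an Arbitrary Hidden Symmetry in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with hidden symmetry, the parameter is constant on the blocks of an unknown partition of the $d$ coordinates. The partition comes from a known class of $M$ partitions with at most $d_0$ blocks. On the hypercube, allowing all partitions is known to cost regret $\Omega(d\sqrt T)$. We treat every class, and more generally every scale-invariant set of parameters. First, we show that the entropy of a class is always paid linearly. Once the class is extended by differences, the regret is $\tilde\Omega(\min\{T,(d_0+\log M)\sqrt T\})$, and no extension is needed if $T\ge d^2$. Second, we determine the minimax regret at every horizon, up to a factor $\tilde O(\sqrt{d_0+\log M})$, in terms of the spectral independence of priors on the class. Together these results give a criterion for breaking the curse of dimensionality, under which small cardinality is necessary but not sufficient. We also find the minimax rate of every pattern-avoiding class that contains the interval partitions, prove a conjectured $T^{2/3}$ lower bound, and show that adapting to unknown separation costs $T^{3/4}$.

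## 1 Introduction

The regret of a stochastic linear bandit grows with the dimension $d$, so high-dimensional problems need structure. The usual choice is sparsity. Tran, Ta, Mandal and Tran-Thanh [1] proposed symmetry instead. In their model the reward is invariant under a hidden group of coordinate permutations, and the parameter is therefore constant on the orbits of that group.

They proved two complementary results. On the hypercube, an unrestricted hidden partition costs $\Omega(d\sqrt T)$, even with two blocks. If there are only $M=d^{O(d_0)}$ candidate partitions, explore-then-commit has regret $\tilde O((d_0K_x/C_{\min})^{1/3}T^{2/3})$, where $K_x$ and $C_{\min}$ depend on the arm set.

These results do not meet. The lower bound concerns one class. The upper bound does not remove the dimension on the hypercube, where $K_x/C_{\min}=d$ for every class. So even on this basic arm set we are left to ask: *which hidden symmetries break the curse of dimensionality, and what is the optimal regret for each?*

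Our contributions are as follows.

1. We prove an impossibility result for **every** class (Theorem 1). A parameter set of metric entropy $H$, extended by differences, has regret $\tilde\Omega(\min\{T,H\sqrt T\})$. The dependence is $H$, where model selection would suggest $\sqrt H$.
2. We give a spectral formula for the minimax regret of **every** class at every horizon (Theorem 6). It is accurate up to a factor $\tilde O(\sqrt H)$.
3. We deduce a zero–one law (Theorem 8). If the extended class can be learned at all in $N$ rounds, then the class has regret $\tilde O(\sqrt N\,T^{2/3})$ for all $T$. Some classes with only $d-1$ partitions need $\Omega(d)$ rounds (Corollary 9).
4. We address the three questions left open in [1]. Pattern-avoiding classes obey a dichotomy on the hypercube, and in the learnable case a convex estimator attains the optimal data-poor rate (Theorem 10). The lower bound conjectured in [1] is true, and the adaptive algorithm sought there does not exist (Theorem 11).

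Full proofs are in the Appendix.

### 1.1 Related Work

**Sparse linear bandits.** For $s$-sparse parameters, the regret is $\tilde O(\sqrt{sdT})$ in general [2] and $\tilde O(s\sqrt T)$ on the hypercube [5]. On the worst exploratory arm sets it is $\tilde\Theta(s^{2/3}T^{2/3})$ in the data-poor regime [3, 4]. Theorem 11 adapts the costly informative arms of [3, 4] to interval partitions. Trade-offs of a similar kind are known for adaptation to an unknown dimension [23].

**Model selection and general complexity measures.** The information ratio [6] and the decision-estimation coefficient [7] bound the regret of general model classes. The constrained coefficient characterises regret up to an entropy term that appears only in the upper bound [8, 9]. Chen et al. [10] add a sample-complexity lower bound that is linear in the logarithm of a covering number of near-optimal decisions. On the hypercube, Theorem 1 gives a lower bound that is quadratic in the entropy of the parameter set itself.

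Theorem 6 builds on this literature. Its upper bound uses the argument of [6], and its lower bound uses a stopped change of measure in the manner of [8, 9]. The new steps remove localisation by scale invariance and reduce the optimisation over arms to an eigenvalue. A pull on the hypercube is a noisy correlational query, so the constant $\kappa$ in Theorem 8 is a relative of the statistical query dimension and of margin [11, 12].

**Symmetry in learning.** Bandits with groups of similar arms are studied in [24]. In supervised learning, unknown subgroups of a known finite group can be discovered efficiently under suitable conditions [13]. Corollary 9 shows that the bandit problem can be statistically hard even when the subgroups are easy to list.

## 2 Problem Setting

Except in Section 6, the arm set is $\mathcal X=[-1,1]^d$. In round $t\le T$ the learner plays $x_t\in\mathcal X$ and observes $y_t=\langle x_t,\theta_\star\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. We assume $\|\theta_\star\|_1\le1$, which says that mean rewards lie in $[-1,1]$. The gap of an arm is
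$$g(x,\theta)=\|\theta\|_1-\langle x,\theta\rangle,$$
and the regret is $\mathbb E\sum_t g(x_t,\theta_\star)$.

A *model class* is a set $\mathcal K\subseteq\mathbb R^d$ that contains a nonzero vector and is closed under multiplication by real scalars. Write $\Theta=\{\theta\in\mathcal K:\|\theta\|_1\le1\}$, and let $\mathbf R_T(\mathcal K)$ be the minimax regret over $\Theta$. The *extension* of $\mathcal K$ is $\overline{\mathcal K}=\mathcal K-\mathcal K$.

**Groups and partitions.** The fixed-point subspace $\mathrm{Fix}_G$ of a group $G$ of coordinate permutations consists of the vectors that are constant on its orbits. For a class $\mathcal Q$ of partitions of $[d]$, let $\mathcal K_{\mathcal Q}$ be the set of vectors that are constant on the blocks of some member. Put $M=|\mathcal Q|$, and let $d_0$ be the largest number of blocks of a member. Then $\overline{\mathcal K}_{\mathcal Q}$ is the union of the sums of two candidate subspaces, the same extension as in [1].

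All priors are finitely supported. The letters $c,C$ denote absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dT)$.

## 3 Impossibility Result for Every Collection of Hidden Subgroups

### 3.1 Entropy of a Class

For $\varepsilon\in(0,1]$, let $H_\varepsilon$ be the logarithm of the largest size of a subset of $\Theta$ whose pairwise $\ell_1$ distances are at least $\varepsilon$. For partitions, the volume bound gives
$$H_\varepsilon\le\log M+d_0\log(3/\varepsilon).\tag{1}$$

### 3.2 Impossibility Result

**Theorem 1 (Entropy barrier).** *For every model class $\mathcal K$, every $T$ and every $\varepsilon\in(0,1]$,*
$$\mathbf R_T(\overline{\mathcal K})\ \ge\ c\,\min\Big\{T,\ \frac{H_\varepsilon\sqrt T}{\log^{5/2}(6d/\varepsilon)}\Big\}.$$

**Corollary 2.** *For every class $\mathcal Q$ of partitions,*
$$\mathbf R_T(\overline{\mathcal K}_{\mathcal Q})\ \ge\ c\,\min\Big\{T,\ \frac{(d_0+\log M)\sqrt T}{\log^{7/2}(6d)}\Big\}.$$
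*If $T\ge d^2$, the same bound holds for $\mathbf R_T(\mathcal K_{\mathcal Q})$.*

Taking all two-block partitions recovers the impossibility result of [1], up to logarithms. Corollary 2 says that no arrangement of exponentially many partitions does better.

Theorem 1 is tight up to logarithms for sparse vectors and for subspaces. The subspace case shows that every arm set that is a $k$-dimensional linear image of $[-1,1]^d$ has minimax regret $\tilde\Theta(\min\{T,k\sqrt T\})$.

The extension is needed for small $T$. Consider the two-block partitions that split the first $d-\sqrt d$ coordinates evenly in one fixed way and split the rest arbitrarily. Here $\log M\asymp\sqrt d$, yet ignoring the last $\sqrt d$ coordinates gives regret $\tilde O(\sqrt T+T/\sqrt d)$.

**Proof sketch of Theorem 1.** A good arm need not identify the parameter, because it only has to match signs where the parameter has mass. So Fano's inequality does not apply directly. We use two steps instead.

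**Step 1 - A prior on which partial progress is expensive.** Every large family of binary vectors carries a prior whose marginals cannot be moved cheaply.

**Lemma 3.** *Let $\mathcal U\subseteq\{0,1\}^n$ with $|\mathcal U|\ge2$, and let $\ell=\log(6n)$. There is a random $S\in\mathcal U$, with mean $p$ and $V=\sum_ip_i(1-p_i)\ge\log|\mathcal U|/(8\ell)$, such that for every jointly distributed random variable $\mathcal D$,*
$$\mathbb E\big\|\mathbb E[S\mid\mathcal D]-p\big\|_1\ge V/2\quad\Longrightarrow\quad I(S;\mathcal D)\ge\frac{\log|\mathcal U|}{1024\,\ell^2}.$$

This is a form of entropic independence [15]. We obtain it by an extremal choice, in the spirit of passing to a spread subfamily [16]. Low regret on the difference of two independent draws forces the marginals of one draw to move. The learner must therefore acquire about $H_\varepsilon$ nats.

**Step 2 - Information accumulates at rate $\sqrt T$.**

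**Lemma 4.** *Let $\mathcal D$ be the history of any algorithm under any prior. For every fixed $\theta_0$,*
$$I(\theta_\star;\mathcal D)\le1+\mathbb E\|\theta_\star-\theta_0\|_1\sqrt{2T\log(6d)}.$$

This is Maurey's sparsification argument, as used in online regression [17]. With a signal of size $\delta$, the two steps force $\delta\sqrt T\gtrsim H_\varepsilon$. Weaker signals cost regret of order $\delta T$.

## 4 The Minimax Regret of an Arbitrary Class

Entropy measures how much there is to learn. We now measure what each unit of information costs.

**Definition 5 (Spectral parameter).** Let $\rho$ be a prior on $\Theta$ with mean $m$ and covariance $\Sigma$. Put
$$\Delta(\rho)=\mathbb E\|\theta\|_1-\|m\|_1,\qquad \mathcal W(\rho)=\Big\{w:\ w_i\ge|m_i|,\ \sum_iw_i=\mathbb E\|\theta\|_1\Big\}.$$
If $\Delta(\rho)>0$, let $\eta(\rho)$ be the least $\eta$ such that $\Sigma\preceq\eta\,\mathrm{diag}(w)$ for some $w\in\mathcal W(\rho)$. For $h\ge1$, define
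$$\Phi_T(h)=\sup_{\rho:\,\Delta(\rho)>0}\ \min\Big\{T\Delta(\rho),\ \frac h{\eta(\rho)}\Big\}.$$

The number $\Delta$ is the expected gap of the greedy arm $\mathrm{sign}(m)$. The number $\eta$ is the top eigenvalue of a normalised covariance. For the admissible weights $w_i=\mathbb E|\theta_i|$, the matrix inequality is the analogue for signed vectors of spectral independence [14].

### 4.1 The Algorithm

For a prior $\rho$, write $r_\rho(x)=\mathbb E\,g(x,\theta)$ and $v_\rho(x)=x^\top\Sigma x$.

> **Algorithm 1.** Input: a prior and a threshold $\Delta_0$. In each round:
> 1. Compute the posterior $\rho$.
> 2. If $\Delta(\rho)\le\Delta_0$, play $\mathrm{sign}(m)$.
> 3. Otherwise, play an arm that maximises $v_\rho(x)/r_\rho(x)$.

This is a variant of information-directed sampling [6]. We bound its regret for every prior on a net and then apply the minimax theorem. It is not computationally efficient for a general class.

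### 4.2 Regret Analysis

#### 4.2.1 Main Regret Result

**Theorem 6 (Spectral formula).** *For every model class and every $T$, with $H=H_{1/T^2}$,*
$$\frac{c\,\Phi_T(1)}{\log(8T)}\ \le\ \mathbf R_T(\mathcal K)\ \le\ C\log(8T)\,\Phi_T(H)\ \le\ C\log(8T)\sqrt H\,\Phi_T(1).$$

No extension, separation or closure assumption is used. By (1), the theorem gives the regret of every class with $M=d^{O(d_0)}$ up to a factor $\tilde O(\sqrt{d_0})$.

The factor $\sqrt H$ cannot be removed. For unrestricted partitions and $T\ge d^2$, we have $\Phi_T(1)\le2\sqrt{dT}$ (Lemma 15), while the regret is of order $d\sqrt T$. However, Corollary 2 bounds $H$ by the regret itself. Hence, for every class of partitions and $T\ge d^2$, the ratio $\mathbf R_T/\sqrt T$ lies between $\Phi_T(1)/\sqrt T$ and its square, up to logarithms.

The upper bound rests on turning an eigenvalue into an arm.

**Lemma 7.** *If $\Delta(\rho)\ge1/T$, some arm satisfies $v_\rho(x)/r_\rho(x)\ge\eta(\rho)/(5\log_2(4T))$.*

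#### 4.2.2 When the Curse of Dimensionality Can Be Broken

Define the *design constant*
$$\kappa=\inf_{Y\succeq0,\ Y_{ii}\le1}\ \ \sup_{0\ne\theta\in\overline{\mathcal K}}\ \frac{\|\theta\|_1^2}{\theta^\top Y\theta}.$$
Isotropic exploration corresponds to $Y=I$ and gives $\kappa\le d$. Correlating the coordinates can reduce this greatly.

**Theorem 8 (Zero–one law).** *For every model class, with $H=H_{1/T^2}$,*
$$\mathbf R_T(\mathcal K)=\tilde O\big((\kappa H)^{1/3}T^{2/3}\big),\qquad \mathbf R_T(\overline{\mathcal K})\ge c\min\{T,\sqrt{\kappa T}\}.$$
*Moreover, there is an absolute constant $c_0>0$ with the following property. If $\mathbf R_N(\overline{\mathcal K})\le c_0N$ for one horizon $N$, then $\mathbf R_T(\mathcal K)=\tilde O(\sqrt N\,T^{2/3})$ for every $T$.*

Thus, up to passing between a class and its extension, learning starts after $\mathrm{polylog}(d)$ rounds if and only if both $\kappa$ and the entropy are polylogarithmic. The condition on $\kappa$ fails for natural families of groups.

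**Corollary 9.** *Let $\Gamma$ be a group of coordinate permutations. Let $\mathcal Q$ consist of the orbit partitions of a conjugation-closed family of subgroups of $\Gamma$, and suppose that all orbits have size at least $\beta d$. If $D$ is the dimension of the span of $\mathcal K_{\mathcal Q}$, then*
$$c\min\{T,\sqrt{\beta DT}\}\ \le\ \mathbf R_T(\mathcal K_{\mathcal Q})\ \le\ \tilde O\big(\sqrt{D(d_0+\log M)T}\big).$$

So a learner who knows a group with large orbits only up to conjugacy pays for the whole span of the candidates. For example, index the coordinates by $\mathbb F_2^n$ and hide an index-two subgroup of the translations. Then $d_0=2$, $M=d-1$ and $D=d$, and the regret is $\tilde\Theta(\min\{T,\sqrt{dT}\})$.

## 5 Sharp Rates for Pattern-Avoiding Partitions

A family $\mathcal C$ of partitions of finite ordered sets is *pattern-avoiding* if it is closed under deleting elements and under order-preserving relabelling. Examples are the non-crossing partitions, which avoid $abab$, and the non-nesting partitions as defined in [1], which avoid $abba$ (see [19]). The arc-based notion of non-nesting is not closed under deletion and is not covered here.

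**Theorem 10 (Dichotomy).** *Let $\mathcal C$ be pattern-avoiding and contain all interval partitions. For $3\le d_0\le d$, let $\mathcal Q$ consist of its partitions of $[d]$ with at most $d_0$ blocks.*

1. *If $\mathcal C$ contains every two-block partition, then $\mathbf R_T(\mathcal K_{\mathcal Q})=\tilde\Theta(\min\{T,d\sqrt T\})$.*
2. *Otherwise, with constants depending only on $\mathcal C$,*
$$\mathbf R_T(\mathcal K_{\mathcal Q})=\tilde\Theta\big(\min\{T,\ (d_0T)^{2/3},\ \sqrt{d\,d_0T}\}\big).$$
*The bound $\tilde O((d_0T)^{2/3})$ is attained with an $\ell_1$-penalised estimator in $O(d)$ time per round.*

The algorithm explores with random signs at every dyadic scale and thresholds Haar coefficients [21]. The theorem also separates interval partitions from sparsity, whose regret on the same arm set is $\tilde O(s\sqrt T)$.

## 6 Exploratory Arm Sets and Well-Separated Partitions

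We now return to the general arm sets of [1]. There $C_{\min}=\max_\nu\lambda_{\min}(\mathbb E_\nu xx^\top)$, and $K_x$ bounds the squared length of the projection of any arm onto a sum of two candidate subspaces. An instance is *well separated* if its values on distinct blocks differ by at least $\varepsilon_0$.

That paper conjectures a lower bound of order $C_{\min}^{-1/3}(d_0T)^{2/3}$. It also asks for one algorithm with regret $\sqrt T$ when $\varepsilon_0\ge T^{-1/4}$ and regret $T^{2/3}$ in the worst case.

**Theorem 11.** *Let $d_0\ge4$, $0<\gamma\le1/4$ and $T\ge d_0^2/\gamma^2$, and let $d\ge2d_0T$ be a power of two. Consider interval partitions with at most $d_0$ blocks and mean rewards in $[-1,1]$. There is an arm set in $[-1,1]^d$ with $C_{\min}=\gamma^2$ and $K_x\le13d_0$ on which the following hold.*

1. *Every algorithm has worst-case regret at least $c\,C_{\min}^{-1/3}(d_0T)^{2/3}$.*
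2. *There is an instance with $\varepsilon_0=1/2$ such that, for any $B\ge1/C_{\min}$, regret at most $B$ on that instance forces worst-case regret at least $T/(8\sqrt{C_{\min}B})$.*

Taking $B=\tilde O(\sqrt T)$ shows that the exponent $3/4$ of the adaptive method in [1] cannot be improved.

## 7 Conclusion and Future Work

On the hypercube, a hidden symmetry has two costs. Its entropy is always paid linearly, and its spectral parameter sets the price of information. Together they decide whether the curse of dimensionality can be broken. It remains open to decide, for a given class, how much of the factor $\sqrt H$ in Theorem 6 is incurred, and to find all arm sets on which Theorem 1 holds.

---

# Appendix

**Additional notation.** We write $\mathrm{Ent}$ for Shannon entropy, $\mathcal D$ for the history, $P_\theta$ for its law, and $\bar x=T^{-1}\sum_tx_t$. We use Pinsker's inequality and the identity
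$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\langle x_t,\theta-\theta'\rangle^2,$$
which also holds up to a bounded stopping time.

## A Impossibility Result for Every Collection of Hidden Subgroups

**Lemma 12.** *If $\|\theta\|_1=a\le1/(2\sqrt T)$, every algorithm has Bayes regret at least $aT/2$ under the uniform prior on $\pm\theta$. In particular, $\mathbf R_T(\mathcal K)\ge\sqrt T/4$ for every model class.*

*Proof.* The total variation distance between $P_\theta$ and $P_{-\theta}$ is at most $a\sqrt T\le1/2$. So the expected reward in each round is at most $a/2$, while the optimum is $a$. ∎

**Proof of Lemma 3.** For a distribution $\mu$ on $\mathcal U$, let $F(\mu)$ be the sum of the entropies of its $n$ marginals. Then $\mathrm{Ent}(\mu)\le F(\mu)\le n$. Put $\lambda=\log|\mathcal U|/(2\ell)$, and let $\mu$ maximise
$$\mathrm{Ent}(\mu)-\lambda\log(1+F(\mu)).$$
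Take $S\sim\mu$ and write $F=F(\mu)$. Comparison with the uniform distribution gives
$$F\ge\mathrm{Ent}(\mu)\ge\tfrac12\log|\mathcal U|\ge\tfrac13.$$

*First, we compare $F$ with $V$.* Let $q_i=\min\{p_i,1-p_i\}$, so that $q_i\le2p_i(1-p_i)$. By concavity of $q\log(e/q)$,
$$\mathrm{Ent}(S_i)\le q_i\log(e/q_i)\le q_i\ell+\frac1{6n}.$$
Summing gives $F\le2\ell V+1/6$, and hence
$$F\le4\ell V.\tag{2}$$
This proves the lower bound on $V$.

*Second, we use maximality.* The posterior $\mu^{\mathcal D}$ is a competitor in the maximisation. Together with concavity of the logarithm, this gives
$$I(S;\mathcal D)\ge\lambda\,\mathbb E\log\frac{1+F}{1+F(\mu^{\mathcal D})}\ge\lambda\,\frac{F-\mathbb EF(\mu^{\mathcal D})}{1+F}\ge\frac\lambda{4F}\sum_iI(S_i;\mathcal D).\tag{3}$$

*Third, we bound the last sum from below.* Let $P_i=\mathbb E[S_i\mid\mathcal D]$. Flipping the coordinate if necessary, assume $p_i\le1/2$. Relative entropy dominates squared Hellinger distance, so $I(S_i;\mathcal D)\ge\mathbb E(\sqrt{P_i}-\sqrt{p_i})^2$. Also $\mathbb E(\sqrt{P_i}+\sqrt{p_i})^2\le4p_i$. By Cauchy–Schwarz,
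$$(\mathbb E|P_i-p_i|)^2\le8p_i(1-p_i)\,I(S_i;\mathcal D).$$
A second application of Cauchy–Schwarz gives $(\mathbb E\|P-p\|_1)^2\le8V\sum_iI(S_i;\mathcal D)$.

The hypothesis therefore implies $\sum_iI(S_i;\mathcal D)\ge V/32$. By (2) and (3), $I(S;\mathcal D)\ge\lambda/(512\ell)$. ∎

**Proof of Lemma 4.** Let $\delta=\mathbb E\|\theta_\star-\theta_0\|_1$ and $q>0$. Round each coordinate of $(\theta_\star-\theta_0)/q$ to an adjacent integer, without bias and using fresh independent randomness. Call the result $N$, and put $\tilde\theta=\theta_0+qN$. Then $\mathbb E\|N\|_1=\delta/q$, and for every arm $x$,
$$\mathbb E\big[\langle x,\theta_\star-\tilde\theta\rangle^2\mid\theta_\star\big]\le q\|\theta_\star-\theta_0\|_1.$$
Since $\sum_{z\in\mathbb Z^d}(6d)^{-\|z\|_1}\le e$, the cross-entropy inequality gives $\mathrm{Ent}(N)\le1+(\delta/q)\log(6d)$. Given $\theta_\star$, the history is independent of $N$. Hence
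$$I(\theta_\star;\mathcal D)\le\mathrm{Ent}(N)+\mathbb E\,\mathrm{KL}(P_{\theta_\star}\|P_{\tilde\theta})\le1+\frac{\delta\log(6d)}q+\frac{Tq\delta}2.$$
Choose $q=\sqrt{2\log(6d)/T}$. ∎

**Proof of Theorem 1.** Let $\mathcal P\subseteq\Theta$ be an $\varepsilon$-separated set of size $e^{H_\varepsilon}$. Put $L=\log(6d/\varepsilon)$ and $q=\varepsilon/(10d)$.

*Encoding.* Encode $\theta\in\mathcal P$ in unary:
$$S(\theta)_{ij}=\mathbf 1\{\theta_i>-1+jq\},\qquad0\le j\le2/q.$$
The code has length $n\le21d^2/\varepsilon$, so $\log(6n)\le3L$. The rounded value $\hat\theta_i=-1+q\sum_jS(\theta)_{ij}$ lies in $[\theta_i,\theta_i+q)$. Consequently, for all $\theta,\theta'\in\mathcal P$,
$$\|\hat\theta-\hat\theta'\|_1=q\|S(\theta)-S(\theta')\|_1,\qquad\|(\hat\theta-\hat\theta')-(\theta-\theta')\|_1\le\tfrac1{10}\|\theta-\theta'\|_1.\tag{4}$$
In particular, the encoding is injective.

*The prior.* Apply Lemma 3 to the set of codes, and put $I_0=H_\varepsilon/(9216L^2)$. If $I_0<2$, the theorem follows from Lemma 12. Otherwise, draw two independent codes $S,S'$ from the distribution of Lemma 3, with corresponding points $\theta,\theta'$. Set
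$$\theta_\star=\delta\,\frac{\theta-\theta'}{\|\theta-\theta'\|_1}\in\overline{\mathcal K},\qquad\delta=\min\Big\{1,\frac{I_0}{3\sqrt{2LT}}\Big\},$$
with $\theta_\star=0$ when $\theta=\theta'$.

*The contradiction.* Suppose an algorithm has regret at most $\delta T/4$ on every such instance. Then
$$\mathbb E[\langle\bar x,\theta-\theta'\rangle\mid\theta,\theta']\ge\tfrac34\|\theta-\theta'\|_1.$$
Put $\tilde x_{ij}=\bar x_i$. By (4),
$$\mathbb E\langle\tilde x,S-S'\rangle\ge\frac{3/4-1/10}{11/10}\,\mathbb E\|S-S'\|_1\ge V,$$
because $\mathbb E\|S-S'\|_1=2V$. The vector $\tilde x$ is a function of $\mathcal D$ and has entries in $[-1,1]$. Therefore
$$\mathbb E\|\mathbb E[S\mid\mathcal D]-p\|_1+\mathbb E\|\mathbb E[S'\mid\mathcal D]-p\|_1\ge V.$$
One of the two terms is at least $V/2$. Lemma 3 and data processing give $I(\theta_\star;\mathcal D)\ge I_0$. But Lemma 4 gives $I(\theta_\star;\mathcal D)\le1+I_0/3<I_0$. Hence $\mathbf R_T(\overline{\mathcal K})\ge\delta T/4$. ∎

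**Proof of Corollary 2.** Let $\mathcal U$ be the set of indicators of unions of blocks of a member of $\mathcal Q$, and let $\ell=\log(6d)$. Clearly $|\mathcal U|\ge2^{d_0}$. Numbering the blocks in binary shows that $M\le|\mathcal U|^{\lceil\log_2d_0\rceil}$. So $\log|\mathcal U|\ge c(d_0+\log M)/\ell$. The set $\mathcal U/d\subseteq\Theta$ is $1/d$-separated, and Theorem 1 gives the first claim.

Now let $T\ge d^2$. Take $S$ from Lemma 3 and put $I_0=\log|\mathcal U|/(1024\ell^2)$. As before, we may assume $I_0\ge2$. Set
$$\theta_\star=a(2S-\mathbf 1),\qquad a=\frac{I_0}{12V\sqrt{2\ell T}}.$$
Since $V\ge I_0$, we have $a\le1/d$, so $\theta_\star\in\Theta$.

With $\theta_0=a\,\mathrm{sign}(2p-\mathbf 1)$ we have $\mathbb E\|\theta_\star-\theta_0\|_1\le4aV$. Lemma 4 then gives $I(S;\mathcal D)<I_0$. By Lemma 3, the posterior mean $P=\mathbb E[S\mid\mathcal D]$ satisfies $\mathbb E\|P-p\|_1<V/2$. The Bayes regret is therefore at least
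$$2aT\,\mathbb E\sum_i\min\{P_i,1-P_i\}\ge2aT\,(V-\mathbb E\|P-p\|_1)\ge aTV.\qquad∎$$

## B The Minimax Regret of an Arbitrary Class

Throughout, $s\in\{\pm1\}^d$ satisfies $s_im_i=|m_i|$. Note that $r_\rho(x)=\Delta+g(x,m)$.

### B.1 Regret Upper Bound

**Proof of Lemma 7.** We use Nesterov's inequality [18]: if $\Sigma,Y\succeq0$ and $Y_{ii}\le1$, then $\langle\Sigma,Y\rangle\le\frac\pi2\max_zz^\top\Sigma z$, where $z$ ranges over sign vectors.

Let $b=\max_xv_\rho(x)/r_\rho(x)$. Take $A\subseteq[d]$ and a vector $z$ that is $\pm1$ on $A$ and zero elsewhere. Let $x^\pm$ equal $\pm z$ on $A$ and $s$ elsewhere. By the parallelogram law,
$$z^\top\Sigma z\le\frac{v_\rho(x^+)+v_\rho(x^-)}2\le b\Big(\Delta+\sum_{i\in A}|m_i|\Big).\tag{5}$$

Now let $Y\succeq0$ with $\max_iY_{ii}=1$, and let $J=\lceil\log_2T\rceil$. Put $A_j=\{i:2^{-j-1}<Y_{ii}\le2^{-j}\}$ for $0\le j<J$, and let $A_J$ contain the remaining indices. Let $Y_j$ be the restriction of $Y$ to $A_j\times A_j$. Cauchy–Schwarz gives $Y\preceq(J+1)\sum_jY_j$.

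Apply Nesterov's inequality and (5) to each $2^jY_j$. Since $2^{-J}\|m\|_1\le\Delta$,
$$\langle\Sigma,Y\rangle\le\frac\pi2(J+1)\,b\sum_{j=0}^J2^{-j}\Big(\Delta+\sum_{i\in A_j}|m_i|\Big)\le5(J+1)\,b\Big(\Delta+\sum_i|m_i|Y_{ii}\Big).$$
The last bracket equals $\max_{w\in\mathcal W(\rho)}\langle\mathrm{diag}(w),Y\rangle$. By homogeneity and the minimax theorem over $\{Y\succeq0:\mathrm{tr}\,Y=1\}$, a single $w\in\mathcal W(\rho)$ satisfies $\Sigma\preceq5(J+1)\,b\,\mathrm{diag}(w)$. Thus $\eta\le5\log_2(4T)\,b$. ∎

**Proof of the upper bounds in Theorem 6.** Multiplying a prior by $a\in(0,1]$ multiplies both $\Delta$ and $\eta$ by $a$. Taking $a=H^{-1/2}$ gives $\Phi_T(H)\le\sqrt H\,\Phi_T(1)$. The uniform prior on $\pm\theta$ has $\Delta=\|\theta\|_1$ and $\eta\le\|\theta\|_1$, so $\Phi_T(1)\ge\sqrt T$.

We need a standard estimate. Let $|Z|\le1$, let $Z'$ be an independent copy, and let $\xi$ be an independent standard Gaussian. Bounding relative entropy by Hellinger distance and using the triangle inequality,
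$$I(Z;Z+\xi)\ge\tfrac12\,\mathbb E\big(1-e^{-(Z-Z')^2/8}\big)\ge\mathrm{Var}(Z)/11.\tag{6}$$

Let $\Theta_0\subseteq\Theta$ be a $T^{-2}$-separated set of size $e^H$. By maximality it is a $T^{-2}$-net. Put $\Phi=\Phi_T(H)$, and run Algorithm 1 from any prior on $\Theta_0$ with $\Delta_0=\Phi/T$.

The greedy rounds contribute at most $\Phi$ to the Bayes regret. In any other round $T\Delta>\Phi\ge1$, so $\eta\ge H/\Phi$ by the definition of $\Phi$. Lemma 7 then gives
$$r_\rho(x_t)\le5\log_2(4T)\,\frac\Phi H\,v_\rho(x_t).$$
By (6) and the chain rule, $\mathbb E\sum_tv_\rho(x_t)\le11H$. So the Bayes regret is at most $(1+55\log_2(4T))\Phi$.

The set $\Theta_0$ is finite, and the set of achievable regret vectors is convex. By the minimax theorem, the same bound holds for the minimax regret on $\Theta_0$.

Finally, moving a parameter by $T^{-2}$ in $\ell_1$ changes each gap by at most $2T^{-2}$. It changes the law of the history by at most $T^{-3/2}/2$ in total variation. The regret therefore changes by at most 3. ∎

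### B.2 Regret Lower Bound

**Lemma 13.** *Let $\|m\|_1\le1$, and let $\nu$ be a finitely supported measure on $\Theta$ of mass $p\in(0,1]$. Suppose that $g(s,\theta)\ge\alpha>0$ on its support, and that for every arm $x$,*
$$\int\langle x,\theta-m\rangle^2\,d\nu\le\frac{\alpha+g(x,m)}P.$$
*Put $B=\min\{Tp\alpha,P\}$. If $\theta\sim\nu/p$ and $\theta_\star=p\theta$, every algorithm has Bayes regret at least $B/32-2\sqrt T$. Consequently $\mathbf R_T(\mathcal K)\ge B/288$.*

*Proof.* The last claim follows from the first and Lemma 12. For the first, we may assume $B\ge64\sqrt T$.

Put $m_\star=pm$, $\delta=p\alpha$ and $e=\theta_\star-m_\star$. The hypotheses become
$$g(s,\theta_\star)\ge\delta,\qquad\mathbb E\langle x,e\rangle^2\le(\delta+g(x,m_\star))/P.$$
Let $\tau$ be the first round at which $\sum_{t\le\tau}(\delta+g(x_t,m_\star))\ge B/8$. Then $\tau\le T$, and this sum is at most $B/8+4\le B/4$.

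Let $\mathbb P_1$ be the true joint law of $\theta_\star$ and the history up to $\tau$. Let $\mathbb P_0$ be the law in which rewards are generated by $m_\star$ and $\theta_\star$ is drawn independently. Then
$$\mathbb E_0\sum_{t\le\tau}\langle x_t,e\rangle^2\le\tfrac14,\qquad\mathbb E_0\sum_{t\le\tau}\langle s,e\rangle^2\le\tfrac14.$$
The first inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$. Together, the two give
$$\mathbb E_0\sum_{t\le\tau}|\langle s-x_t,e\rangle|\le\sqrt T\le B/64.$$

Now use the identity
$$g(x,\theta_\star)=g(s,\theta_\star)+g(x,m_\star)+\langle s-x,e\rangle.$$
By Markov's inequality, the event $\sum_{t\le\tau}g(x_t,\theta_\star)\ge B/16$ has $\mathbb P_0$-probability at least $3/4$. It therefore has $\mathbb P_1$-probability at least $1/2$. ∎

**Proof of the lower bound in Theorem 6.** Fix $\rho$ and $w\in\mathcal W(\rho)$ with $\Sigma\preceq\eta\,\mathrm{diag}(w)$. Put
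$$W=\mathbb E\|\theta\|_1,\qquad L=\log_2(8T),\qquad B_0=\min\{T\Delta,1/\eta\}.$$
By Lemma 12 we may assume $B_0^2\ge8LT$. This implies $\Delta\ge1/T$ and $\eta\le\Delta/(8L)$.

The variable $g(s,\theta)\in[0,2]$ has mean $\Delta$. A dyadic decomposition gives $\alpha\ge\Delta/2$ such that the event $A=\{g(s,\theta)\ge\alpha\}$ satisfies $\alpha\rho(A)\ge\Delta/(4L)$.

*Case 1: $\alpha\ge W/8$.* Every arm satisfies $x^\top\Sigma x\le\eta W\le8\eta\alpha$. Apply Lemma 13 to the restriction of $\rho$ to $A$, with $P=1/(8\eta)$.

*Case 2: $\alpha<W/8$.* Here the greedy arm might reveal information for free, so we rescale to make its reward constant.

Let $Z=\langle s,\theta\rangle$. Its mean is $z=\|m\|_1=W-\Delta\ge3W/4$, and its variance is at most $\eta W$. By Chebyshev's inequality,
$$\rho(|Z-z|>z/2)\le\frac{8\eta}W\le\frac\Delta{LW}\le\frac{\rho(A)}2.$$
On $A'=A\cap\{|Z-z|\le z/2\}$, put $\theta'=z\theta/(2Z)$. The scaling factor lies in $[1/3,1]$. Hence $\theta'\in\Theta$ and $g(s,\theta')\ge\alpha/3$. With $m'=m/2$, we also have $\langle s,\theta'-m'\rangle=0$.

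For an arm $x$, put $u=s-x$ and $G=g(x,m)=\sum_i|m_i||u_i|$. Then $G\le2z$, and
$$u^\top\Sigma u\le\eta\sum_iw_iu_i^2\le\eta(2G+4\Delta).$$
Since $\theta'-m'=\frac z{2Z}(\theta-m)+\frac{z-Z}{2Z}m$, on $A'$ we have
$$|\langle x,\theta'-m'\rangle|=|\langle u,\theta'-m'\rangle|\le|\langle u,\theta-m\rangle|+|Z-z|\,G/z.$$
Therefore
$$\int_{A'}\langle x,\theta'-m'\rangle^2d\rho\le\eta(10G+16\alpha)\le48\eta\,\big(\alpha/3+g(x,m')\big).$$
Apply Lemma 13 to the image of $\rho|_{A'}$ under $\theta\mapsto\theta'$, with $m'$, $\alpha/3$ and $P=1/(48\eta)$.

In both cases Lemma 13 applies with $B\ge B_0/(48L)$. Take the supremum over $\rho$. ∎

### B.3 Consequences

**Lemma 14.** *Suppose a prior on $\{\theta\in\mathcal K:\|\theta\|_1=1\}$ satisfies $\mathbb E\langle x,\theta\rangle^2\le1/K$ for every arm. Then $\mathbf R_T(\mathcal K)\ge\min\{T,\sqrt{KT}\}/288$.*

*Proof.* Replace $\theta$ by $-\theta$ where necessary so that $\langle\mathbf 1,\theta\rangle\le0$, and scale by $a=\min\{1,\sqrt{K/T}\}$. Apply Lemma 13 with $m=0$, $s=\mathbf 1$, $p=1$, $\alpha=a$ and $P=K/a$. ∎

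**Lemma 15.** *If $\mathcal K$ spans $D$ dimensions, then $\Phi_T(h)\le2\sqrt{DhT}$.*

*Proof.* Let $\Sigma\preceq\eta\,\mathrm{diag}(w)$, and discard the coordinates with $w_i=0$. Since $\Sigma$ has rank at most $D$, we have $\sum_i\Sigma_{ii}/w_i\le D\eta$. Also
$$\mathbb E|\theta_i|-|m_i|\le\min\Big\{\sqrt{\Sigma_{ii}},\ \frac{\Sigma_{ii}}{2|m_i|}\Big\}.$$
The coordinates with $|m_i|\ge w_i/2$ thus contribute at most $D\eta$ to $\Delta$. The others have total weight at most $2\Delta$, so by Cauchy–Schwarz they contribute at most $\sqrt{2\Delta D\eta}$. Hence $\Delta\le4D\eta$, which gives the claim. ∎

**Proof of Theorem 8.** Let $Y$ attain $\kappa$, and let $\theta,\theta'$ be independent draws from a prior $\rho$. Since $\sum_iw_iY_{ii}\le1$ and $\Delta\le\mathbb E\|\theta-\theta'\|_1$,
$$\eta\ge\langle\Sigma,Y\rangle=\tfrac12\,\mathbb E\,(\theta-\theta')^\top Y(\theta-\theta')\ge\frac{\Delta^2}{2\kappa}.$$
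So $\Phi_T(H)\le(2\kappa H)^{1/3}T^{2/3}$, and Theorem 6 gives the upper bound.

By the minimax theorem, $1/\kappa=\inf_\rho\max_Y\mathbb E_\rho\,\theta^\top Y\theta$, where $\rho$ ranges over priors on the $\ell_1$ unit vectors of $\overline{\mathcal K}$. Taking $Y=xx^\top$ shows that Lemma 14 applies to $\overline{\mathcal K}$ with $K=\kappa/2$.

Finally, take $c_0$ smaller than the constants in this bound and in Theorem 1. Then $\mathbf R_N(\overline{\mathcal K})\le c_0N$ implies $\kappa\le2N$ and $H_\varepsilon\le\sqrt N\log^{5/2}(6d/\varepsilon)$ for every $\varepsilon$. Substitute these into the upper bound. ∎

**Proof of Corollary 9.** The upper bound follows from Theorem 6, Lemma 15 and (1).

The span $E$ of $\mathcal K_{\mathcal Q}$ is $\Gamma$-invariant. Decompose it orthogonally into irreducible subspaces $E_j$. The projection $\Pi_j$ onto $E_j$ commutes with $\Gamma$, so it maps each $\mathrm{Fix}_G$ into itself. These subspaces span $E$, so $E_j$ contains a Euclidean unit vector $\theta_j\in\mathcal K_{\mathcal Q}$. By closure under conjugation, the whole orbit of $\theta_j$ lies in $\mathcal K_{\mathcal Q}$.

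The second moment of that orbit is a symmetric operator on $E_j$ that commutes with $\Gamma$. It therefore equals $\Pi_j/\dim E_j$. Choosing $j$ with probability $\dim E_j/D$ gives a random $\theta$ with $\mathbb E\theta\theta^\top=\Pi_E/D$.

Each such $\theta$ is constant on sets of size at least $\beta d$. Hence $\|\theta\|_\infty\le(\beta d)^{-1/2}$ and $\|\theta\|_1\ge\sqrt{\beta d}$. After normalising in $\ell_1$, we get $\mathbb E\langle x,\theta\rangle^2\le1/(\beta D)$. Apply Lemma 14. ∎

## C Sharp Rates for Pattern-Avoiding Partitions

**Proof of Theorem 10.** We use the following observation. Split the coordinates into segments and give the segments independent priors. Gaps add over segments, and a learner for one segment can simulate all the others. So the optimal Bayes regret is at least the sum of the optimal Bayes regrets of the segments.

*Part 1.* Apply Lemma 12 to each coordinate, with $a=\min\{1/d,1/(2\sqrt T)\}$. The resulting parameter takes at most two values, which gives the lower bound. The upper bound follows from Theorem 6 and Lemma 15, since $H=\tilde O(d)$.

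*Part 2, lower bound.* Use $k=\lfloor d_0/3\rfloor$ segments of nearly equal length. Give each an $\ell_1$ budget of $1/k$ and at most three constant pieces.

If $T<4k^2$, apply Lemma 12 to a constant vector on each segment, with $a=1/(4k)$. The total regret is at least $T/8$.

Now let $T\ge4k^2$, and consider a segment of length $n\ge3$. Put
$$A=\min\Big\{\frac1{2k},\frac{(n/3)^{3/2}}{\sqrt T}\Big\},\qquad a=\frac An,\qquad\delta=\frac13\Big(\frac AT\Big)^{1/3}.$$
Then $a\le\delta\le A/3$. Let $\theta$ equal $-\delta$ at a uniformly random position and $a$ elsewhere. Its mean has entries at least $a/3$, and $g(\mathbf 1,\theta)=2\delta$. Moreover,
$$\mathrm{Var}\langle x,\theta\rangle\le\frac{4\delta^2}n\sum_i(1-x_i)^2\le\frac{24\delta^2}A\,g(x,m).$$
So Lemma 13 applies with $p=1$ and $B=\frac38A^{1/3}T^{2/3}$. The harder of this prior and the prior of Lemma 12 gives regret at least $B/288$. Summing over segments gives $c\min\{(d_0T)^{2/3},\sqrt{d\,d_0T}\}$.

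*Part 2, upper bound.* Suppose $\mathcal C$ omits a two-block partition of $[n_0]$. The alternating word $abab\cdots$ of length $2n_0$ contains every two-letter word of length $n_0$. So no member of $\mathcal C$ contains this alternation.

We use Szemerédi's bound [20]: for fixed $n_0$, a word on $d_0$ letters with no equal adjacent letters and no alternating subsequence of length $2n_0$ has length $O(d_0\log^*d_0)$. Hence every $\theta\in\mathcal K_{\mathcal Q}$ has at most $p=\tilde O(d_0)$ constant pieces. In particular $M\le(d\,d_0)^p$, and Theorem 6 with Lemma 15 gives the bound $\tilde O(\sqrt{d\,d_0T})$.

For the efficient algorithm, pad $\theta_\star$ with zeros to length $2^J<2d$. For a dyadic interval $I$ of length at least 2, let $h_I$ be $+1$ on its left half and $-1$ on its right half. Add the constant vector as one more level, with $|I|=2^J$. Then
$$\theta_\star=\sum_Ic_I\,\frac{h_I}{|I|},\qquad c_I=\langle h_I,\theta_\star\rangle,$$
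and at most $1+pJ$ coefficients are nonzero.

At each of the $J+1$ levels, play $n$ arms $\sum_I\epsilon_Ih_I$ with fresh random signs. Let $\hat c_I$ be the average of $\epsilon_Iy$. Each summand has mean $c_I$ and is sub-Gaussian with variance proxy 2. So with probability at least $1-1/T$, all errors are at most
$$\lambda=2\sqrt{\log(4dT)/n}.$$

Let $\hat\theta$ have the coefficients that minimise $\frac12\|c-\hat c\|_2^2+\lambda\|c\|_1$. This is soft thresholding. Zero coefficients stay zero, and the others have error at most $2\lambda$. Thus $\|\hat\theta-\theta_\star\|_1\le2\lambda(1+pJ)$.

Commit to $\mathrm{sign}(\hat\theta)$, whose gap is at most $2\|\hat\theta-\theta_\star\|_1$. The regret is at most
$$2n(J+1)+4T\lambda(1+pJ)+2.$$
Choose $n=\lceil(pT)^{2/3}\rceil$. ∎

## D Exploratory Arm Sets and Well-Separated Partitions

**Proof of Theorem 11.**

*The arms.* Let $d=2^J$, and let $i_1,\dots,i_J$ be the binary digits of $i-1$. For $a\in\{0,1\}^J$, define the Rudin–Shapiro vectors [22]
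$$\phi_a(i)=(-1)^{\sum_li_li_{l+1}+\sum_la_li_l}.$$
They are mutually orthogonal.

For $j\ge1$, the sum of $\phi_a$ over a dyadic interval of length $2^j$ is a product of $j-1$ signed $2\times2$ Hadamard matrices between two sign vectors. So its absolute value is at most $2^{(j+1)/2}$, a bound that also holds for $j=0$. Any interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Hence $|\sum_{i\in I}\phi_a(i)|\le10\sqrt{|I|}$.

Put $k=\lfloor d_0/2\rfloor-1$, and choose $k$ disjoint segments of length $4T$ in $\{2,\dots,d\}$. There are two kinds of arms:

- the *informative* arms $\gamma\phi_a$;
- the *ordinary* arms, obtained by adding to $e_1$ one basis vector from each segment.

The uniform distribution on informative arms has second moment $\gamma^2I$, and every arm has squared length at most $\gamma^2d$. So $C_{\min}=\gamma^2$.

A sum of two candidate subspaces consists of vectors that are constant on at most $2d_0$ fixed intervals. So $K_x\le\max\{200\gamma^2d_0,k+1\}\le13d_0$.

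*The instances.* Start from $e_1/2$ and add a spike of height $\delta$ in some of the segments, at most one in each, where $k\delta\le1/2$. These parameters have at most $2k+2\le d_0$ pieces and $\ell_1$ norm at most 1.

If there are $h$ spikes, an informative arm has gap at least $\frac34(\frac12+h\delta)\ge\max\{3/8,h\delta\}$. An ordinary arm loses $\delta$ for each spike that it misses.

*One segment.* Let $\theta^0$ have no spike in a given segment, and suppose the regret at $\theta^0$ is at most $B$. Then the expected number of informative pulls under $\theta^0$ is at most $3B$.

For $i$ in the segment, put $\theta^i=\theta^0+\delta e_i$, and let $N_i$ count the ordinary pulls that contain $i$. If $\gamma^2B\delta^2\le1/16$, then on average over $i$,
$$\mathrm{KL}(P_{\theta^0}\|P_{\theta^i})\le\frac{\delta^2}2\Big(3\gamma^2B+\frac14\Big)\le\frac18.$$
By Pinsker's inequality, the average of $\mathbb E_{\theta^i}N_i$ is at most $1/4+T/4\le T/2$. So this spike contributes at least $\delta T/2$ to the regret on average.

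*Part 1.* Take $\delta=\frac12(\gamma^2kT)^{-1/3}$ and $B=k\delta T/2$. Then $k\delta\le1/2$ and $\gamma^2B\delta^2=1/16$. Suppose the worst-case regret is below $B$. Place one uniformly random spike in each segment, and apply the one-segment bound conditionally on the other spikes. The average regret is at least $k\delta T/2=B$, a contradiction. Hence the worst-case regret is at least $B=\frac14\gamma^{-2/3}(kT)^{2/3}$, and $k\ge d_0/5$.

*Part 2.* Take $\theta^0=e_1/2$, which has two blocks separated by $1/2$, and take $\delta=1/(4\gamma\sqrt B)\le1/4$. Only one spike is used, so the argument needs only $\delta\le1/2$. The one-segment bound gives an instance with regret at least $\delta T/2=T/(8\gamma\sqrt B)$. ∎
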